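# Zeroth-Order Model Parallelism at the Min-Cut Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) model parallelism trains a network split over $M$ nodes using forward passes and compressed activations. The main theorem of the SparQ paper asserts the rate $\mathcal O(\sqrt{d/T})$ for this problem, where $d$ counts all parameters. The best known ZO methods also need a number of passes proportional to $d$. We show that $d$ can be replaced by a min-cut dimension $d_\star$, which is at most the largest sum of a stage's parameter count and the number of nonzero activations entering it. Our method, `CutZO`, has three parts: (1) it cuts the network at narrow or sparse links; (2) it adds a small Gaussian dither at each cut; and (3) it chains the finite differences of the pieces. For smooth stages and any contractive compressor, it converges at rate $\mathcal O((d_\star/T)^{2/3})$ with no error floor. For stages that are only Lipschitz, it finds a $(\delta,\epsilon)$-stationary point in $\mathcal O(d_\star\delta^{-1}\epsilon^{-3})$ passes per node. In high dimension, the count in this second result is optimal at every node.

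## 1 Introduction

Model parallelism (MP) places consecutive parts of a network on different nodes. ZO methods such as MeZO (Malladi et al., 2023) train with forward passes alone. The paper *Efficient Fine-Tuning of Large Language Models with Zeroth-Order Model Parallelism*, cited here as SparQ, combines the two and compresses the activations sent between nodes. Its Theorem 1 asserts that the mean squared gradient norm decays as $\mathcal O(\sqrt{d/T})$.

Two problems remain. (1) **Compression Error:** a compressor can erase the small difference on which a ZO estimate depends. The proof in SparQ ends with a constant term that its statement omits, and the statement is false in general (Proposition 1). (2) **Dependence on the Whole Model:** even without compression, the best known bounds are $\mathcal O(d\epsilon^{-3})$ passes for smooth losses (Fang et al., 2018; Ji et al., 2019) and $\mathcal O(d\delta^{-1}\epsilon^{-3})$ for Lipschitz losses (Kornowski & Shamir, 2024). The latter is optimal when only the loss is observed (Xia & Yuan, 2026). A split model exposes more than its loss, which leads to our question:

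> *Q: How many forward passes does each node need when the stages are black boxes but the activations between them can be read and perturbed?*

Let node $i$ hold $d_i$ parameters and emit at most $s_i$ nonzero activations, with $s_0=0$. The answer is governed by

$$
n_i=\min_{0\le j<i}\big(s_j+d_{j+1}+\dots+d_i\big),\qquad d_\star=\max_i n_i\le d. \tag{1}
$$

Thus $n_i$ is the size of a smallest cut between the parameters and stage $i$. For $M$ equal stages with $s_i\le d/M$, we have $d_\star\le 2d/M$. Our contributions are the following.

- **Framework Design.** `CutZO` estimates the entire gradient with at most $n_i+1$ forward passes at node $i$.
- **A Faster Rate.** For smooth stages we prove the rate $\mathcal O((d_\star/T)^{2/3})$, with no compression term (Theorem 1). The exponent comes from known variance reduction. The saving over the best previous bound is the factor $d/d_\star$.
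- **Nonsmooth Stages.** Chained finite differences of Lipschitz maps can grow exponentially with depth. We prove that dithering prevents this (Lemma 1), and obtain $\mathcal O(n_i\delta^{-1}\epsilon^{-3})$ passes at node $i$ (Theorem 2).
- **Lower Bounds.** That count is optimal for every architecture and every node with $n_i$ large enough (Theorem 3). Methods that see only the loss cannot obtain the saving (Proposition 3).

## 2 Formulations and Preliminaries

We minimize $f(x)=\mathbb E_\xi[f(\xi;x)]$ over $\mathbb R^d$, starting from $x_0$ with $f(x_0)-\inf f\le D$ and $D>0$. All maps are measurable and $f$ is finite. Norms are Euclidean or operator norms.

### 2.1 Model Parallelism Formulation

Write $x=(x^{(1)},\dots,x^{(M)})$ with $x^{(i)}\in\mathbb R^{d_i}$ and $d_i\ge1$. Node $i$ computes

$$
a_i=S_i(a_{i-1},x^{(i)};\xi)\in\mathbb R^{m_i},\qquad f(\xi;x)=a_M ,
$$

where $m_0=0$ and $m_M=1$. The criterion is part of $S_M$. Any stage may depend on the sample $\xi$, for example through labels or dropout masks.

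Every output of $S_i$ has at most $s_i$ nonzero entries, where $1\le s_i\le m_i$. Taking $s_i=m_i$ imposes no restriction. We put $N=d+\sum_i m_i$.

### 2.2 Zeroth-Order Optimization Formulation

A *forward pass at node $i$* is one evaluation of $S_i$, at an input of the node's choice. No derivatives are available. Activations cross link $i$, from node $i$ to node $i+1$, only as outputs of a compressor $\mathbb C$. As in SparQ, scalars are sent uncompressed and random seeds are shared.

For Lipschitz $f$, let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. Let $\|\nabla f(x)\|_\delta$ be the smallest norm in this set. A point is *$(\delta,\epsilon)$-stationary* if $\|\nabla f(x)\|_\delta\le\epsilon$.

### 2.3 Key Observations

**(1) Compressing once can remove the signal.**

**Proposition 1.** *For every $\kappa\in(0,1)$ there are a deterministic two-node problem and a compressor with $\|v-\mathbb C(v)\|\le\kappa\|v\|$ such that the following holds. The activations are bounded and the stages are smooth, with constants independent of $\kappa$. Yet Algorithm 1 of SparQ, with any learning rate and its prescribed smoothing parameter, satisfies*

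$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge 1-2Te^{-32\kappa^2T}.
$$

The right side tends to $1$. This rules out both the asserted rate and a floor of order $\kappa^2$.

**(2) Narrow links separate the computation.** Earlier parameters affect the loss only through $a_i$. So, to first order, the later nodes need only measure their sensitivity to the active entries of $a_i$.

**(3) Finite differences of nonsmooth stages do not chain.** The map $a\mapsto(\max_ja_j)\mathbf 1/\sqrt s$ on $\mathbb R^s$ is $1$-Lipschitz and fixes $0$. For every step size, its forward-difference matrix at $0$ is $\mathbf 1\mathbf 1^\top/\sqrt s$. A product of $k$ such matrices has norm $s^{k/2}$.

## 3 `CutZO` Framework Design

`CutZO` has two tuning parameters, $\Lambda\ge1$ and $\rho\in(0,1]$. They determine a difference step, a threshold and a transmission tolerance:

$$
\mu=\rho^2,\qquad \tau=5\Lambda\rho^2,\qquad \nu=\rho^3/(M\Lambda).
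$$

- **Step 1: Cut at narrow links.** Set $r_0=0$ and $r_i=\min\{s_i,n_i\}$, so that (1) reads $n_i=r_{i-1}+d_i$. Link $i$ is *narrow* if $s_i\le n_i$, and *wide* otherwise. The narrow links divide the nodes into segments $b=1,\dots,B$. Segment $b$ has parameters $x^{[b]}$. It computes a map $\Phi_b(w)$, where $w$ consists of its incoming activation and its parameters.

- **Step 2: Transmit residuals.** $\mathrm{Send}(v)$ starts from $\hat v=0$. While $\|v-\hat v\|>\nu$, it transmits $\mathbb C(v-\hat v)$ and both ends add this message to $\hat v$. It returns $\hat v$. This repeated compression follows Huang et al. (2022). Let $\tilde\Phi_b$ be the map computed by segment $b$ when its interior links use Send.

- **Step 3: Dither and probe.** Let $\mathrm{soft}(t)=\mathrm{sign}(t)\max\{|t|-\tau,0\}$, applied entrywise, and let $\tilde\Psi_b=\mathrm{soft}\circ\tilde\Phi_b$. Each segment adds noise of size $\rho$ to its input. It then takes differences of $\tilde\Psi_b$ with the smaller step $\mu$.

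---

**Algorithm 1** `CutZO`: one call at $(x,\xi)$

1. Set $c_1=x^{[1]}$ and $I_0=\emptyset$.
2. For $b=1,\dots,B$:
   - Draw $z_b\sim\mathcal N(0,I)$ and set $w_b=c_b+\rho z_b$.
   - Compute $\tilde\Phi_b(w_b)$. Each node caches its input and output.
   - If $b<B$, set $v_b=\mathrm{Send}(\tilde\Phi_b(w_b))$, $I_b=\{j:|v_{b,j}|>\nu\}$ and $c_{b+1}=(\mathrm{soft}(v_b),x^{[b+1]})$.
3. Set $\lambda_B=1$. For $b=B,\dots,1$:
   - For each parameter coordinate $j$ of $w_b$, and each activation coordinate $j\in I_{b-1}$, compute
   $$p_j=\big\langle\lambda_b,\ \tilde\Psi_b(w_b+\mu e_j)-\tilde\Psi_b(w_b)\big\rangle/\mu .$$
   - The $p_j$ of the parameter coordinates form $\hat g^{[b]}$ and go to the nodes that own them.
   - The other $p_j$ go back to segment $b-1$. They form $\lambda_{b-1}$, with zeros outside $I_{b-1}$.
4. Return $\hat g(x;\xi)=(\hat g^{[1]},\dots,\hat g^{[B]})$.

---

Appendix A gives the two outer loops that use this estimate.

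### 3.1 Why Do Narrow Links Save Forward Passes?

**Proposition 2 (Cost of One Call).** *Node $i$ makes at most $n_i+1$ forward passes, and link $i$ carries at most $r_i$ scalars backward. A narrow link is used for one Send, and a wide link for at most $n_i+1$.*

*Proof.* Since $v_b$ is within $\nu$ of $\tilde\Phi_b(w_b)$, the set $I_b$ lies in the support of a stage output. Let $j$ be the last narrow link before node $i$, or $j=0$ if there is none. Then $n_i=s_j+d_{j+1}+\dots+d_i$.

Node $i$ takes part in the base pass, in at most $s_j$ activation probes, and in the parameter probes of nodes $j+1,\dots,i$. Probes of later nodes start from cached inputs. If link $i$ is wide, each of these passes crosses it, and each probe returns one scalar. If it is narrow, only the base pass crosses it, and at most $s_i$ scalars return. ∎

## 4 Theoretical Analysis

We state the assumptions and results here. The proofs are in Appendix B.

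**Assumption 1 (Lipschitz Stages).** *Each $S_i(\cdot,\cdot;\xi)$ is jointly $\ell_i(\xi)$-Lipschitz, with $\ell_i(\xi)\ge1$. Write $\ell(\xi)=\prod_i\ell_i(\xi)$.*

**Assumption 2 (Contractive Compressor).** *There is $\kappa\in[0,1)$ with $\|v-\mathbb C(v)\|\le\kappa\|v\|$ for all $v$.*

**Assumption 3 (Smooth Case).** *For every $\xi$, we have $\ell(\xi)\le\Lambda$, each stage has an $H$-Lipschitz Jacobian with $H\ge1$, and $\nabla f(\xi;\cdot)$ is $L$-Lipschitz. Also $\mathbb E\|\nabla f(\xi;x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

For $M=2$, these follow from the hypotheses of SparQ's Theorem 1, read as its proof uses them. That is, the stage conditions cover the activation argument, and $\sigma^2$ bounds the variance of the sample gradient. Its bounded-activation hypothesis is needed here only to count messages.

Let $u$ be uniform on the unit ball of $\mathbb R^d$, and write $\varphi_\alpha(x)=\mathbb E\varphi(x+\alpha u)$ for a function $\varphi$.

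**Lemma 1 (Chain Rule for Dithered Differences).** *Let Assumptions 1 and 2 hold. Fix $x$ and a sample $\xi$ with $\ell(\xi)\le\Lambda$, and let $\rho\le1/(90N^3\Lambda^5)$. Then:*

*(a) $\mathbb E\|\hat g(x;\xi)\|^2\le2\ell(\xi)^2$.*

*(b) For $\alpha>0$, $\ \|\mathbb E\hat g(x+\alpha u;\xi)-\nabla f_\alpha(\xi;x)\|\le27N^3\Lambda^4(1+1/\alpha)\rho$.*

*(c) Under Assumption 3, $\ \mathbb E\|\hat g(x;\xi)-\nabla f(\xi;x)\|^2\le400H^2N^9\Lambda^{12}\rho$.*

**Remark 1.** Part (a) contains no dimension factor. For the maps in Observation (3), it replaces exponential growth by a constant. The polynomial factors in (b) and (c) only determine how small $\rho$ must be.

**Theorem 1 (Convergence for Smooth Stages).** *Let Assumptions 1–3 hold and let $\epsilon>0$. Algorithm 2 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and node $i$ makes*

$$
\mathcal O\Big(n_i\Big[1+\frac{LD\sigma}{\epsilon^3}+\frac{LD+\sigma^2}{\epsilon^2}\Big]\Big)
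$$

*forward passes. Consequently, a budget of $T\ge Cd_\star$ passes per node gives*

$$
\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\Big(\frac{LD\sigma\,d_\star}{T}\Big)^{2/3}+\frac{(LD+\sigma^2)\,d_\star}{T}\Big). \tag{2}
$$

*Here $C$ and the hidden constants are absolute.*

**Remark 2.** Bound (2) does not involve $\kappa$, $\Lambda$ or $H$, and it involves $M$ only through $d_\star$. With two stages, $d_\star\ge d/2$. However, any layer boundary inside a device can be treated as a link, so a deep model on two devices also obtains the saving in dimension.

**Theorem 2 (Convergence for Lipschitz Stages).** *Let Assumptions 1 and 2 hold, together with one of the following:*

*(a) $\mathbb E\,\ell(\xi)^2\le G^2$;*

*(b) $\mathbb E\,\mathrm{Lip}(f(\xi;\cdot))^2\le G^2$, $\ell(\xi)\le\Lambda$ for all $\xi$, and the stages are definable, jointly in all their arguments, in one o-minimal structure.*

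*For $\delta>0$ and $0<\epsilon\le G$, Algorithm 3 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$. Node $i$ makes*

$$
\mathcal O\Big(n_i\Big[\frac{G^2D}{\delta\epsilon^3}+\frac{G^2}{\epsilon^2}\Big]\Big)
$$

*forward passes, with an absolute hidden constant.*

**Remark 3.** Case (a) allows arbitrary Lipschitz stages. Case (b) replaces the product of the stage constants by the Lipschitz constant of the loss, which is the constant in the bound of Kornowski & Shamir (2024). Maps built from arithmetic, ReLU, GELU, SwiGLU and softmax are definable (Wilkie, 1999). In case (b), our choice of $\rho$ depends on the instance and is not explicit.

**Theorem 3 (Lower Bound at Every Node).** *There are absolute constants $c,C>0$ with the following property. Fix an architecture $(d_k,m_k,s_k)_{k\le M}$ and a node $i$. Consider randomized algorithms that succeed with probability at least $2/3$ on every instance. Communication and evaluations of the other stages are free.*

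*(a) Suppose that $G\ge2$, $\ \delta\epsilon\le cD$, $\ D\epsilon/\delta\le G^2/4$ and $n_i\ge C\frac{D}{\delta\epsilon}\log(2+\frac{G^2D}{\delta\epsilon^3})$. In the class of Theorem 2(a), finding a $(\delta,\epsilon)$-stationary point requires at least $c\,n_iG^2D/(\delta\epsilon^3)$ expected passes at node $i$ in the worst case.*

*(b) Suppose that $\sigma=0$, $\ \Lambda^2\ge LD$, $\ H\ge L$, $\ \epsilon^2\le cLD$ and $n_i\ge C\frac{LD}{\epsilon^2}\log(2+\frac{LD}{\epsilon^2})$. In the class of Theorem 1, reaching $\|\nabla f(\hat x)\|\le\epsilon$ requires at least $c\,n_iLD/\epsilon^2$ expected passes at node $i$ in the worst case.*

**Remark 4.** By Markov's inequality, Theorems 2(a) and 1 match these bounds in the stated ranges, at all nodes simultaneously. Theorem 3 is a reduction to the black-box bounds of Xia & Yuan (2026). We do not prove that the term $n_iLD\sigma/\epsilon^3$ of Theorem 1 is optimal.

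**Proposition 3 (Loss Values Are Not Enough).** *Let $M$ divide $d$. There is a family of problems satisfying Assumptions 1 and 3, with $L=D=\Lambda=1$, $\sigma=0$ and $d_\star\le d/M+1$, such that the following holds. Any method that observes only $T$ loss values has $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(1-\frac{T+1}{d})$ on some member.*

At accuracy $\epsilon=1/2$, such a method needs at least $d/2-1$ passes on this family. `CutZO` needs $\mathcal O(d/M)$.

## 5 Comparison of Costs

This paper reports no experiments. The table compares the leading terms of the guarantees.

| Result | Stages | Compression | Passes at node $i$ |
|---|---|---|---|
| SparQ, as asserted | smooth | yes | $\mathcal O(d\epsilon^{-4})$ |
| Fang et al.; Ji et al. | smooth | no | $\mathcal O(d\epsilon^{-3})$ |
| **Theorem 1** | smooth | yes | $\mathcal O(n_i\epsilon^{-3})$ |
| Kornowski & Shamir | Lipschitz | no | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
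| **Theorems 2 and 3** | Lipschitz | yes | $\Theta(n_i\delta^{-1}\epsilon^{-3})$ |

**Communication.** Suppose that transmitted activations have norm at most $R$. Each message shrinks the residual by a factor $\kappa$, so Send uses at most

$$
P=1+\frac{\log\max\{1,R/\nu\}}{\log(1/\kappa)}
$$

messages, with $P=1$ when $\kappa=0$. In Theorems 1 and 2(a), $1/\nu$ is polynomial in the problem parameters, so the numerator is logarithmic. Under Theorem 1, a narrow link therefore carries $\mathcal O(P\epsilon^{-3})$ compressed activations, and the dimension enters this count only through $P$. A wide link carries up to $P$ per pass. The backward traffic is $\mathcal O(1)$ scalars per budgeted pass.

**Memory.** Nothing is stored per training sample. Each node keeps a constant number of activation-sized and parameter-sized buffers. SparQ needs no extra parameter-sized buffer, so it uses less memory.

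## 6 Related Work

**Model Parallelism.** SparQ supplies our setting and the idea of splitting at sparse activations. It uses sparsity to shorten messages, whereas here sparsity also reduces the number of passes. AQ-SGD (Wang et al., 2022) and Clapping (Kong et al., 2025) converge with compressed activations but use backpropagation. HO-SFL (Chen et al., 2026) and Split-FG (Qin & Huang, 2026) remove the last part of the network from the dimension factor by differentiating it exactly.

**Zeroth-Order Optimization.** Both outer loops are known. Algorithm 2 is SPIDER (Fang et al., 2018) with the constant step of Wang et al. (2019). Algorithm 3 is the online-to-nonconvex conversion of Cutkosky et al. (2023), applied to a smoothed objective as in Kornowski & Shamir (2024). Joint lower bounds in dimension and accuracy are due to Zhang et al. (2026) on balls and to Xia & Yuan (2026) on the whole space.

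**Differentiating Black-Box Components.** Combining componentwise sensitivities by the chain rule is classical for smooth systems (Sobieszczanski-Sobieski, 1990). Exploiting narrow cuts is known in automatic differentiation as interface contraction (Griewank & Walther, 2008), and Ren et al. (2023) perturb activations in place of weights. Theorem 1 builds on these ideas. The closest recent ZO work is by Cao et al. (2026), who divide a network recursively in depth to reduce its query cost. Fischer & Paccagnan (2026) combine a known outer gradient with a ZO inner Jacobian.

Failures of the nonsmooth chain rule are studied by Kakade & Lee (2018) and Bolte & Pauwels (2021). Gaussian smoothing of programs appears in Chaudhuri & Solar-Lezama (2010). The Jensen step in Lemma 5 adapts the classical bound on difference quotients of Sobolev functions. To our knowledge, Lemma 1(a)–(b) and the characterization of each node's complexity by (1) are new.

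## 7 Conclusion

When activations can be read and perturbed, a node's cost in forward passes scales with its min-cut dimension. This holds under any contractive compressor and without smoothness. Our results leave open whether the same counts are attainable without parameter-sized buffers. They also use exact zeros, so they do not credit the approximate sparsity produced by coarse quantization.

# Appendix

## A `CutZO`'s Outer Loops

Every call of Algorithm 1 uses fresh noise, and $\rho$ always satisfies the condition of Lemma 1. Write $\mathrm{clip}_r$ for projection onto the ball of radius $r$ about $0$.

**Algorithm 2 (smooth stages).** Set

$$
q=\max\{1,\lceil2\sigma/\epsilon\rceil\},\quad K=\lceil16LD/\epsilon^2\rceil,\quad \eta=\frac1{2L},\quad \beta=\frac{\epsilon}{6q}.
$$

Take the largest admissible $\rho$ for which the bound of Lemma 1(c) is at most $\beta^2$. For $t=0,\dots,K-1$:

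1. If $q$ divides $t$, let $g_t$ be the average of $\hat g(x_t;\xi)$ over $q^2$ fresh samples.
2. Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $\hat g(x_t;\xi)-\hat g(x_{t-1};\xi)$ over $q$ fresh samples.
3. Set $x_{t+1}=x_t-\eta g_t$.

Return $x_t$ for a uniformly random $t<K$.

**Algorithm 3 (Lipschitz stages).** Set

$$
\alpha=\min\Big\{\frac\delta2,\frac DG\Big\},\quad q=\Big\lceil\frac{256G^2}{\epsilon^2}\Big\rceil,\quad K=\Big\lceil\frac{8D}{\delta\epsilon}\Big\rceil,\quad r=\frac{\delta}{2q},\quad \eta=\frac{r}{2G\sqrt q}.
$$

Let $g(y)=\mathrm{clip}_\Lambda(\hat g(y+\alpha u;\xi))$, with fresh $u$ and $\xi$, and with $\Lambda,\rho$ as in Section B.3. Run $K$ epochs. The first starts at $x_0$, and each later one starts where the previous one ended. In an epoch starting at $x'_0$, set $\Delta_1=0$, and for $t=1,\dots,q$:

1. Set $x'_t=x'_{t-1}+\Delta_t$ and $y_t=x'_{t-1}+\theta_t\Delta_t$, with $\theta_t$ uniform on $[0,1]$.
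2. Set $g_t=g(y_t)$ and $\Delta_{t+1}=\mathrm{clip}_r(\Delta_t-\eta g_t)$.

Return the starting point of a uniformly random epoch. Each clipping needs one global norm, which costs one scalar per link in each direction.

## B Proofs

### B.1 Lemmas

**Lemma 2 (Gaussian Shifts).** *Consider two Markov chains of $k$ steps whose steps are Gaussian with covariance $\rho^2I$. Suppose that, at each step and from each state, their means differ by at most $e$. Then the expectations of any vector- or matrix-valued function $\varphi$ of the path differ by at most $\sup\|\varphi\|\cdot\sqrt k\,e/\rho$.*

*Proof.* By the chain rule, the relative entropy of the path laws is at most $ke^2/(2\rho^2)$. By Pinsker's inequality, their $L^1$ distance is at most $\sqrt k\,e/\rho$. ∎

**Lemma 3 (Flaxman et al., 2005; Lin et al., 2022).** *If $\varphi:\mathbb R^d\to\mathbb R$ is Lipschitz, then $\varphi_\alpha$ is $C^1$. With $\theta$ uniform on the unit sphere,*

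$$
\nabla\varphi_\alpha(x)=\mathbb E\nabla\varphi(x+\alpha u)=\frac d\alpha\,\mathbb E[\varphi(x+\alpha\theta)\theta]\in\partial_\alpha\varphi(x).
$$

For the rest of this subsection, fix $x$, $\xi$ and $\rho$ as in Lemma 1. The numbers $B$ and $M$, and all input and output dimensions of segments, are at most $N$.

Let $\gamma_b$ be the product of the $\ell_i(\xi)$ in segment $b$, and let $\Gamma_b=\prod_{k>b}\gamma_k$. Since every $\ell_i\ge1$, both $\Phi_b$ and $\Psi_b=\mathrm{soft}\circ\Phi_b$ are $\gamma_b$-Lipschitz.

Let $\pi_b(w)=\mathrm{soft}(\mathrm{Send}(\tilde\Phi_b(w)))$, so that $w_{b+1}=(\pi_b(w_b),x^{[b+1]})+\rho z_{b+1}$. Each Send adds an error of at most $\nu$, and later stages amplify it by at most $\Lambda$. Hence, for all $w$,

$$
\|\tilde\Phi_b(w)-\Phi_b(w)\|\le\rho^3,\qquad\|\pi_b(w)-\Psi_b(w)\|\le\rho^3. \tag{3}
$$

Write $\mathsf D_j\varphi(w)=(\varphi(w+\mu e_j)-\varphi(w))/\mu$. Let $\hat J_b$ be the matrix with columns $\mathsf D_j\tilde\Psi_b(w_b)$ for *all* input coordinates $j$. By (3),

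$$
\|\hat J_be_j-\mathsf D_j\Psi_b(w_b)\|\le2\rho,\qquad\|\hat J_be_j\|\le3\gamma_b. \tag{4}
$$

**Lemma 4 (Skipped Probes Do Not Matter).** *The output of Algorithm 1 equals that of the full recursion $\lambda_B=1$, $\ (\lambda_{b-1},\hat g^{[b]})=\hat J_b^\top\lambda_b$.*

*Proof.* Let $b<B$ and $k\notin I_b$. Then $|\tilde\Phi_b(w_b)_k|\le2\nu$. By (3), for every $j$,

$$
|\tilde\Phi_b(w_b+\mu e_j)_k|\le2\nu+2\rho^3+\Lambda\mu\le\tau .
$$

Both values are thresholded to zero, so row $k$ of $\hat J_b$ vanishes. Thus the entries of $\lambda_b$ outside $I_b$ have no effect. ∎

From now on, $\lambda_b$ refers to the full recursion. Put $h_b=(\lambda_b,\hat g^{[b+1]},\dots,\hat g^{[B]})$, so that $h_B=1$ and $h_0=\hat g$. The vector $h_b$ is a function of $w_{b+1},\dots,w_B$.

Let $\mathbb E_a$ denote expectation when this part of the chain starts from $w_{b+1}=(a,x^{[b+1]})+\rho z_{b+1}$. For $b=0$, the vector $a$ is empty. Let $J_b$ be the Jacobian of $\Psi_b$ at $w_b$. It exists almost surely by Rademacher's theorem, and we set Jacobians to zero where they do not exist.

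**Lemma 5 (One Segment).** *For $0\le b\le B$ and every $a$,*

$$
\mathbb E_a\|h_b\|^2\le\Big(1+\frac{B-b}{N}\Big)\Gamma_b^2\le2\Gamma_b^2 . \tag{5}
$$

*For $1\le b\le B$,*

$$
\big\|\mathbb E[(\hat J_b-J_b)^\top\lambda_b\mid z_1,\dots,z_{b-1}]\big\|\le26N\Lambda^3\rho . \tag{6}
$$

*Proof.* Bound (5) holds for $b=B$. Assume it for all indices at least $b$, where $b\ge1$. We prove (6) for $b$ and (5) for $b-1$.

Fix any center $c$, let $w=w_b=c+\rho z_b$, and drop the subscript $b$ from $\Psi,\pi,\hat J,J,\lambda$. Define

$$
Q(a)=\mathbb E_a[\lambda\lambda^\top],\qquad\bar\lambda(a)=\mathbb E_a\lambda .
$$

By (5), $\|Q\|\le2\Lambda^2$ and $\|\bar\lambda\|\le2\Lambda$.

*The downstream moments vary slowly.* If $b<B$, then (4) and (5) give, for every value of $w_{b+1}$,

$$
\mathbb E[\|\lambda\|^2\mid w_{b+1}]\le9N\gamma_{b+1}^2\cdot2\Gamma_{b+1}^2\le18N\Lambda^2 .
$$

Apply Lemma 2 to the conditional moments given $w_{b+1}$. It shows that $Q$ is $(18N\Lambda^2/\rho)$-Lipschitz and that $\bar\lambda$ is $(5\sqrt N\Lambda/\rho)$-Lipschitz. If $b=B$, both are constant.

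Fix $j$, and put $w^t=w+t\mu e_j$ for $t\in[0,1]$. By (3), $\|\pi(w)-\Psi(w^t)\|\le2\Lambda\rho^2$. Therefore

$$
\|Q(\pi(w))-Q(\Psi(w^t))\|\le36N\Lambda^3\rho,\qquad
\|\bar\lambda(\pi(w))-\bar\lambda(\Psi(w^t))\|\le10\sqrt N\Lambda^2\rho. \tag{7}
$$

*Second moment.* Almost surely, $\mathsf D_j\Psi(w)=\int_0^1\partial_j\Psi(w^t)\,dt$. Define $\varphi_j=(\partial_j\Psi)^\top Q(\Psi)\,\partial_j\Psi$, which takes values in $[0,2\Lambda^4]$. Then

$$
\begin{aligned}
\mathbb E\langle\hat Je_j,\lambda\rangle^2
&=\mathbb E\big[(\hat Je_j)^\top Q(\pi(w))\,\hat Je_j\big]\\
&\le\mathbb E\big[\mathsf D_j\Psi(w)^\top Q(\pi(w))\,\mathsf D_j\Psi(w)\big]+16\Lambda^3\rho\\
&\le\int_0^1\mathbb E\big[\partial_j\Psi(w^t)^\top Q(\pi(w))\,\partial_j\Psi(w^t)\big]dt+16\Lambda^3\rho\\
&\le\int_0^1\mathbb E\varphi_j(w^t)\,dt+52N\Lambda^5\rho\\
&\le\mathbb E\varphi_j(w)+54N\Lambda^5\rho .
\end{aligned}
$$

The four inequalities use, in order, (4), Jensen's inequality for the positive semidefinite form $Q(\pi(w))$, (7), and Lemma 2 with shift at most $\mu=\rho^2$.

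All partial derivatives are now evaluated at the same point. So, by (7) at $t=0$,

$$
\sum_j\varphi_j(w)=\operatorname{tr}\big(J^\top Q(\Psi(w))J\big)\le\gamma_b^2\operatorname{tr}Q(\pi(w))+36N^2\Lambda^5\rho .
$$

Summing over $j$ gives

$$
\mathbb E\|\hat J^\top\lambda\|^2\le\gamma_b^2\,\mathbb E\|\lambda\|^2+90N^2\Lambda^5\rho\le\gamma_b^2\,\mathbb E\|\lambda\|^2+1/N .
$$

The vector $h_{b-1}$ is obtained from $h_b$ by replacing $\lambda$ with $\hat J^\top\lambda$. Since $\gamma_b\ge1$, we get $\mathbb E\|h_{b-1}\|^2\le\gamma_b^2\,\mathbb E\|h_b\|^2+1/N$. As $c$ was arbitrary and $\Gamma_{b-1}\ge1$, this proves (5) for $b-1$.

*Mean.* Start from $\mathbb E\langle\hat Je_j,\lambda\rangle=\mathbb E\langle\hat Je_j,\bar\lambda(\pi(w))\rangle$ and make four replacements.

1. Replace $\hat Je_j$ by $\int_0^1\partial_j\Psi(w^t)\,dt$. By (4), the error is at most $4\Lambda\rho$.
2. Replace $\bar\lambda(\pi(w))$ by $\bar\lambda(\Psi(w^t))$. By (7), the error is at most $10\sqrt N\Lambda^3\rho$.
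3. Replace $w^t$ by $w$. By Lemma 2, the error is at most $2\Lambda^2\rho$.
4. Replace $\bar\lambda(\Psi(w))$ by $\bar\lambda(\pi(w))$. By (7), the error is at most $10\sqrt N\Lambda^3\rho$.

The result is $\mathbb E\langle Je_j,\lambda\rangle$. Each coordinate has total error at most $26\sqrt N\Lambda^3\rho$, which gives (6). ∎

*Proof of Lemma 1.* **Part (a)** is (5) with $b=0$.

For the other parts, let $A_b$ be any matrices with the shape of $\hat J_b$ and with $\|A_b\|\le\gamma_b$. Let $\mathcal A_b=\mathrm{diag}(A_b,I)$, where $I$ acts on the parameters of later segments, and let $g[A]=\mathcal A_1^\top\cdots\mathcal A_B^\top$. By Lemma 4, $\hat g$ is the same product formed from the $\hat J_b$. Telescoping gives

$$
\hat g-g[A]=\sum_{b=1}^B\mathcal A_1^\top\cdots\mathcal A_{b-1}^\top\begin{pmatrix}(\hat J_b-A_b)^\top\lambda_b\\0\end{pmatrix}. \tag{8}
$$

Each prefactor has norm at most $\Lambda$.

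**Part (b).** Take $A_b=J_b$. The prefactor of term $b$ depends only on $z_1,\dots,z_{b-1}$. So (6) gives $\|\mathbb E\hat g-\mathbb Eg[J]\|\le26N^2\Lambda^4\rho$.

Define an ideal chain by replacing every $\pi_b$ with $\Psi_b$. Let $V(x)$ be the expectation of $\Psi_B(w_B)$ along it. Then $V=V_0$, where

$$
V_B(a)=a,\qquad V_{b-1}(c,y)=\mathbb E\,V_b\big(\Psi_b(c+\rho z_b),y\big),
$$

and $y$ collects the parameters of the segments after $b$.

For $b<B$, every argument of $V_b$ receives Gaussian noise. Thus $V_b$ is the Gaussian convolution of a Lipschitz function, and is smooth. The ordinary chain rule therefore applies to the integrand almost surely. By dominated convergence and induction, $\nabla V(x)$ is the expectation of $g[J]$ along the ideal chain.

By (3) and Lemma 2, changing from the ideal chain to the actual one changes this expectation by at most $\Lambda\sqrt N\rho^2$. Hence, for every $x$,

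$$
\|\mathbb E\hat g(x;\xi)-\nabla V(x)\|\le27N^2\Lambda^4\rho. \tag{9}
$$

Thresholding moves a vector by at most $\sqrt N\tau$. So, for every $x$,

$$
|V(x)-f(\xi;x)|\le\Lambda\sum_b\big(\rho\,\mathbb E\|z_b\|+\sqrt N\tau\big)\le6N^2\Lambda^2\rho .
$$

Lemma 3, applied to $V-f(\xi;\cdot)$, gives $\|\mathbb E\nabla V(x+\alpha u)-\nabla f_\alpha(\xi;x)\|\le6N^3\Lambda^2\rho/\alpha$. Combining this with (9), averaged over the points $x+\alpha u$, proves (b).

**Part (c).** By the chain rule, the Jacobian of $\Phi_b$ is $H'$-Lipschitz with $H'=NH\Lambda^2$. Let $w_b^\star$ be the input of segment $b$ in the exact network at $x$. Let $A_b$ be the Jacobian of $\Phi_b$ there, so that $g[A]=\nabla f(\xi;x)$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Adding the effects of noise, transmission and thresholding gives

$$
\|w_b-w_b^\star\|_{L^2}\le\Lambda N\big(\sqrt N\rho+\rho^3+\sqrt N\tau\big)\le7N^{3/2}\Lambda^2\rho .
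$$

Let $\phi$ be one coordinate of $\Phi_b$. Put $\chi=\phi-\mathrm{soft}(\phi)$ and $\psi=\mathsf D_j\phi$. Then $|\chi|\le\tau$, $|\psi|\le\Lambda$ and $|\mathsf D_j\psi|\le H'$. The map $t\mapsto t-\mathrm{soft}(t)$ is nondecreasing and $1$-Lipschitz, so

$$
(\mathsf D_j\chi)^2\le(\mathsf D_j\chi)\,\psi=\mathsf D_j(\chi\psi)-\chi(\cdot+\mu e_j)\,\mathsf D_j\psi .
$$

Apply Lemma 2 to $\chi\psi$, conditionally on $c_b$. This gives

$$
\mathbb E\big(\mathsf D_j\chi(w_b)\big)^2\le\tau\Lambda/\rho+\tau H'\le10\Lambda H'\rho .
$$

By (4), the corresponding entry of $\hat J_b-A_b$ has absolute value at most

$$
2\rho+|\mathsf D_j\chi(w_b)|+H'\big(\mu+\|w_b-w_b^\star\|\big).
$$

Its $L^2$ norm is therefore at most $14H'N^{3/2}\Lambda^2\sqrt\rho$. The matrix has at most $N^2$ entries and is a function of $w_b$. Also $\mathbb E[\|\lambda_b\|^2\mid w_b]\le2\Lambda^2$ by (5). Now (8) yields

$$
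\|\hat g-\nabla f(\xi;x)\|_{L^2}\le N\Lambda\cdot\sqrt2\Lambda\cdot14H'N^{5/2}\Lambda^2\sqrt\rho\le20HN^{9/2}\Lambda^6\sqrt\rho .\qquad∎
$$

### B.2 Proof of Theorem 1

Define $\bar g_t$ by the recursion of Algorithm 2, with the same iterates and samples but with exact sample gradients. By Lemma 1(c) and Minkowski's inequality, $\|g_t-\bar g_t\|_{L^2}\le2q\beta$.

Let $t_0=q\lfloor t/q\rfloor$. From time $t_0$ to time $t$, the error $\bar g_t-\nabla f(x_t)$ is a martingale, because each step uses fresh samples. Hence

$$
\mathbb E\|\bar g_t-\nabla f(x_t)\|^2\le\frac{\sigma^2}{q^2}+\frac{L^2\eta^2}{q}\sum_{k=t_0}^{t-1}\mathbb E\|g_k\|^2 .
$$

Each $k$ occurs for at most $q$ values of $t$, and $2L^2\eta^2=1/2$. So

$$
\sum_{t<K}\mathbb E\|g_t-\nabla f(x_t)\|^2\le K\Big(\frac{2\sigma^2}{q^2}+8q^2\beta^2\Big)+\frac12\sum_{t<K}\mathbb E\|g_t\|^2. \tag{10}
$$

Smoothness and $L\eta=1/2$ give

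$$
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|g_t-\nabla f(x_t)\|^2 .
$$

Sum over $t$ and insert (10). The terms in $\|g_t\|^2$ cancel, leaving

$$
\frac1K\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4LD}{K}+\frac{2\sigma^2}{q^2}+8q^2\beta^2\le\Big(\frac14+\frac12+\frac29\Big)\epsilon^2\le\epsilon^2 .
$$

For an absolute constant $C_1$, the number of calls is at most

$$
\lceil K/q\rceil q^2+2qK\le q^2+3qK\le C_1\Big(1+\frac{LD\sigma}{\epsilon^3}+\frac{LD+\sigma^2}{\epsilon^2}\Big).
$$

By Proposition 2, each call costs node $i$ at most $2n_i$ passes. This proves the first claim.

For (2), let $\omega=6C_1d_\star/T\le1$ and take $\epsilon^2=(LD\sigma\omega)^{2/3}+(LD+\sigma^2)\omega$. Then there are at most $3C_1/\omega=T/(2d_\star)$ calls. ∎

### B.3 Proof of Theorem 2

We first choose the tuning so that, for every $y$,

$$
\mathbb E\|g(y)\|^2\le4G^2,\qquad\|\mathbb Eg(y)-\nabla f_\alpha(y)\|\le\epsilon/8. \tag{11}
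$$

Note that $\nabla f_\alpha(y)=\mathbb E_\xi\nabla f_\alpha(\xi;y)$, by Lemma 3.

*Case (a).* Take $\Lambda=32G^2/\epsilon$. Take the largest admissible $\rho$ for which the bound of Lemma 1(b) is at most $\epsilon/16$. Condition on $\xi$.

If $\ell(\xi)\le\Lambda$, Lemma 1(a) bounds the second moment by $2\ell(\xi)^2$. Since $\|v-\mathrm{clip}_\Lambda v\|\le\|v\|^2/\Lambda$, the bias relative to $\nabla f_\alpha(\xi;y)$ is at most $\epsilon/16+2\ell(\xi)^2/\Lambda$.

If $\ell(\xi)>\Lambda$, then $\|g(y)\|\le\ell(\xi)$, and the bias is at most $2\ell(\xi)\le2\ell(\xi)^2/\Lambda$. Averaging over $\xi$ gives (11).

*Case (b).* Use the given $\Lambda$. In this case, the constants in $\mathcal O(\cdot)$ may depend on the instance and on $\alpha$, but not on $\rho$, $y$ or $\xi$.

Let $F(x;\zeta)$ be the loss of the exact network on sample $\xi$ when $\zeta_b$ is added to the input of segment $b$. Then $F(x;0)=f(\xi;x)$ and $|F(x;\zeta)-F(x;0)|\le\Lambda\sum_b\|\zeta_b\|$.

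Let $\phi$ be the restriction to an axis-parallel line of either $F(\cdot;\zeta)$ or a coordinate of some $\Phi_b$. These restrictions form finitely many definable families. By the monotonicity theorem and uniform finiteness (van den Dries, 1998), there is one number $k_0$ such that every line splits into at most $k_0$ intervals on which $\phi'$ is monotone and of constant sign.

So $\phi'$ has total variation at most $4k_0\Lambda$, and $\chi=\phi-\mathrm{soft}(\phi)$ has total variation at most $2k_0\tau$. For every $h>0$, it follows that

$$
\int_{\mathbb R}\Big|\frac{\phi(t+h)-\phi(t)}h-\phi'(t)\Big|dt\le4k_0\Lambda h,\qquad
\int_{\mathbb R}\Big|\frac{\chi(t+h)-\chi(t)}h\Big|dt\le2k_0\tau. \tag{12}
$$

Let $A_b$ be the Jacobian of $\Phi_b$ at $w_b$. Given $c_b$ and the other coordinates, each coordinate of $w_b$ has density at most $1/\rho$. So (4) and (12), with $h=\mu$, give $\mathbb E\|\hat J_b-A_b\|=\mathcal O(\rho)$. By (4), $\|\lambda_b\|=\mathcal O(1)$ surely. Hence (8) gives $\mathbb E\|\hat g-g[A]\|=\mathcal O(\rho)$.

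Now replace each $\pi_b$ by $\Phi_b$ in the chain. The means move by $\mathcal O(\rho^2)$, so Lemma 2 applies with error $\mathcal O(\rho)$. Along the new chain, every $\Phi_b$ is almost surely differentiable at its input, so $g[A]=\nabla_xF(x;\rho z)$. For $x=y+\alpha u$, we obtain

$$
\mathbb E\|\hat g(x;\xi)-\nabla f(\xi;x)\|\le\mathcal O(\rho)+\mathbb E\|\nabla_xF(x;\rho z)-\nabla_xF(x;0)\| .
$$

Compare each partial derivative on the right with its difference quotient of step $h=\sqrt\rho$. Since $x$ is uniform on a ball and independent of $z$, (12) bounds the expected error by $\mathcal O(h)$. The two quotients differ by $\mathcal O(\rho/h)$ in expectation. So the right side is $\mathcal O(\sqrt\rho)$.

Clipping does not increase the distance to $\nabla f(\xi;x)$, whose norm is at most $\Lambda$. Thus $g(y)$ has bias $\mathcal O(\sqrt\rho)$ and second moment at most $G^2+\mathcal O(\sqrt\rho)$. This gives (11) for small enough $\rho$.

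*The outer loop.* Consider one epoch. Projection is nonexpansive, so for every $v$ with $\|v\|\le r$,

$$
\sum_t\langle g_t,\Delta_t-v\rangle\le\frac{r^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .
$$

Choose $v$ of norm $r$ opposite to $\sum_tg_t$. By (11),

$$
\mathbb E\sum_t\langle g_t,\Delta_t\rangle\le-r\,\mathbb E\Big\|\sum_tg_t\Big\|+2Gr\sqrt q .
$$

Averaging over $\theta_t$ and using the bias bound gives

$$
\mathbb E[f_\alpha(x'_t)-f_\alpha(x'_{t-1})]=\mathbb E\langle\nabla f_\alpha(y_t),\Delta_t\rangle\le\mathbb E\langle g_t,\Delta_t\rangle+r\epsilon/8 .
$$

Splitting $g_t-\nabla f_\alpha(y_t)$ into its bias and a martingale difference gives

$$
\mathbb E\Big\|\sum_t\big(g_t-\nabla f_\alpha(y_t)\big)\Big\|\le q\epsilon/8+2G\sqrt q .
$$

Combine the last three displays and use $qr=\delta/2$:

$$
\mathbb E\Big\|\frac1q\sum_t\nabla f_\alpha(y_t)\Big\|\le\frac2\delta\,\mathbb E[f_\alpha(x'_0)-f_\alpha(x'_q)]+\frac{4G}{\sqrt q}+\frac\epsilon4 .
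$$

Every $y_t$ is within $\delta/2$ of $x'_0$, and $\alpha\le\delta/2$. By Lemma 3, the average on the left lies in $\partial_\delta f(x'_0)$. Since $f$ is $G$-Lipschitz, $f_\alpha(x_0)-\inf f_\alpha\le D+G\alpha\le2D$. Averaging over the epochs gives

$$
\mathbb E\|\nabla f(\hat x)\|_\delta\le\frac{4D}{\delta K}+\frac\epsilon4+\frac\epsilon4\le\epsilon .
$$

There are $qK$ calls, and Proposition 2 gives the stated count. ∎

### B.4 Proof of Theorem 3

We use two results from Section 2 of Xia & Yuan (2026). Both concern adaptive randomized algorithms on $\mathbb R^n$ that start at $0$, query exact function values, and succeed with probability at least $2/3$ on every instance. Both bound the worst-case expected number of queries. The constants $c_0,C_0$ are absolute.

- **Stochastic Goldstein bound.** Let $h$ be the average of a finite family $(h_\xi)$, with $\mathbb E\,\mathrm{Lip}(h_\xi)^2\le L_0^2$ and $h(0)-\inf h\le D$. Samples may be reused. Put $W=\min\{D\epsilon/\delta,L_0^2\}$. If $\epsilon^2\le c_0W$ and $n\ge C_0\frac{W}{\epsilon^2}\log(2+\frac{WL_0^2}{\epsilon^4})$, then finding a $(\delta,\epsilon)$-stationary point takes $\Omega(nL_0^2W/\epsilon^4)$ queries.

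- **Exact-value bound.** Let $h$ be one $L_0$-Lipschitz, $L$-smooth function with $h(0)-\inf h\le D$. Put $W=\min\{LD,L_0^2\}$. If $\epsilon^2\le c_0W$ and $n\ge C_0\frac{W}{\epsilon^2}\log(2+\frac{W}{\epsilon^2})$, then reaching gradient norm $\epsilon$ takes $\Omega(nW/\epsilon^2)$ queries.

Take $x_0=0$. Given functions $h_\xi$ on $\mathbb R^{n_i}$, build the following network. Each stage $k\le i$ reads $n_k$ numbers, namely the first $r_{k-1}$ entries of its incoming activation and its own $d_k$ parameters.

- A stage $k<i$ outputs the first $r_k$ of these numbers, padded with zeros.
- Stage $i$ applies $h_\xi$ to its $n_i$ numbers and outputs the value, padded with zeros.
- A stage $k>i$ outputs the first entry of its incoming activation, padded with zeros.

The sparsity bounds hold because $1\le r_k\le s_k$. Every stage other than $S_i$ is a known $1$-Lipschitz linear map. So we may take $\ell(\xi)=\max\{1,\mathrm{Lip}(h_\xi)\}$.

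The loss is $f(\xi;x)=h_\xi(\Pi x)$, where $\Pi$ selects $n_i$ distinct coordinates. Hence $f$ has the same initial gap and smoothness as $h$, and $\partial_\delta f(x)=\Pi^\top\partial_\delta h(\Pi x)$. An algorithm for the network can be simulated with one query to $h_\xi$ per evaluation of $S_i$. If its output $\hat x$ is stationary for $f$ in either sense, then so is $\Pi\hat x$ for $h$.

For (a), apply the first bound with $L_0=G/2$. Then $\mathbb E\ell(\xi)^2\le1+G^2/4\le G^2$ and $W=D\epsilon/\delta$. For (b), apply the second with $L_0=\Lambda$, so that $W=LD$. ∎

### B.5 Proofs of Propositions 1 and 3

*Proof of Proposition 1.* Take $d_1=d_2=1$, $\ S_1(x^{(1)})=2+\sin x^{(1)}$, $\ S_2(a,x^{(2)})=a$ and $x_0=0$. Let $\mathbb C(a)=2$ if $|a-2|\le\kappa$, and $\mathbb C(a)=a$ otherwise. In the first case $|a|\ge1$, so $|a-\mathbb C(a)|\le\kappa|a|$ always holds.

At $x_0$, SparQ compresses the activations $2$ and $2+\sin(\mu z)$, where $z\sim\mathcal N(0,1)$. Its prescribed smoothing parameter satisfies $\mu\le1/((d+6)\sqrt T)=1/(8\sqrt T)$. Unless $|z|>8\kappa\sqrt T$, both activations are sent as $2$, and the update is zero.

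The exceptional event has probability at most $2e^{-32\kappa^2T}$. By a union bound, all iterates equal $x_0$ with probability at least $1-2Te^{-32\kappa^2T}$. Finally, $\|\nabla f(x_0)\|=1$. ∎

*Proof of Proposition 3.* Let $d_i=d/M$, $\ m_i=s_i=1$ and $x_0=0$. For a unit vector $\theta\in\mathbb R^d$, set

$$
a_i=\sqrt{1/M+a_{i-1}^2+\|x^{(i)}-\theta^{(i)}\|^2},
$$

omitting the term $a_0^2$. Then $f(x)=\sqrt{1+\|x-\theta\|^2}$. The stated constants are valid, with $H=\sqrt M$.

Draw $\theta$ uniformly from the sphere. We may assume $T<d$. The value $f(x)$ reveals only $\langle x,\theta\rangle$. Count the output as query $T+1$. By Gram–Schmidt, we may suppose that the method measures $\theta$ along $T+1$ adaptively chosen orthonormal directions whose span contains $\hat x$.

Given the first $k$ answers, the unmeasured component of $\theta$ is uniform on a sphere in a space of dimension $d-k$. The next measurement therefore removes, on average, a fraction $1/(d-k)$ of its squared norm. So the final unmeasured component satisfies $\mathbb E\|\theta^\perp\|^2=1-(T+1)/d$.

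Let $t=\|\hat x-\theta\|$. Since $t\ge\|\theta^\perp\|$ and $\|\theta^\perp\|\le1$,

$$
\|\nabla f(\hat x)\|^2=\frac{t^2}{1+t^2}\ge\frac{\|\theta^\perp\|^2}{2}.
$$

The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎
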